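# Non-Bayesian social learning with many issues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jadbabaie, Molavi, Sandroni and Tahbaz-Salehi (2012) show that agents who average their own Bayesian posteriors with their neighbors' beliefs eventually learn the state. We determine how long this takes when the state consists of $D$ independent copies of an issue with two independent aspects, and each of two groups receives noisy signals about one aspect. Bayesian agents need $O(\log D)$ periods. On every fixed strongly connected network with positive self-reliances, the averaging agents instead stall at a Friedkin–Johnsen equilibrium. They then learn abruptly at a time proportional to $D$, whose constant we compute. During the stall, belief in the truth grows at an exponential rate of at most $\log(5/4)$, and this bound is attained. With noiseless signals and any number of groups, the rate is below one bit per period. We also construct, for every such network, a correctly specified example in which $D$ irrelevant issues make all agents nearly certain of the wrong answer to a binary question for a number of periods proportional to $D$.

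*JEL classification:* D83, D85

*Keywords:* Social networks, Speed of learning, Information aggregation

## 1. Introduction

People seldom deliberate about a single question. A firm that weighs many projects must learn, for each one, whether it can be built and whether it will sell. Its engineers learn about the first matter and its sales staff about the second. When the projects are unrelated, their number should hardly affect how quickly the firm comes to understand any one of them.

Jadbabaie et al. (2012), henceforth JMST, propose a tractable model of such deliberation. Each agent applies Bayes' rule to her own signal and averages the result with her neighbors' previous beliefs. JMST prove that on a finite state space this rule reaches the same limit as fully Bayesian learning. They leave open how fast it does so, and whether agents facing a large state space could communicate less.

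In this paper, we show that the agreement with Bayesian learning breaks down over long finite horizons. We fix the network and take $D$ independent copies of one learning problem. Each copy has two independent aspects, and each of two groups of agents is informed about one of them. The prior is common and correct, and every assumption of JMST holds.

Our main result describes the dynamics as $D$ grows. Each group soon learns its own aspect, but the two bodies of knowledge are not combined. Every agent comes to hold a mixture of two theories, each right about one aspect and ignorant about the other. This lasts until time
$$
T_D=\frac{\Delta}{\log\lambda}\,D,
$$
when, within $o(D)$ periods, everyone learns everything. Here $\Delta>0$ is an entropy and $\lambda$ is the spectral radius of an explicit matrix. Bayesian agents need only $O(\log D)$ periods, as do JMST agents who discuss each issue separately. The linear order is the worst possible among problems made of $D$ independent copies.

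We then ask how much a better network could help. With two groups, $\lambda\le 5/4$ on every network, with equality for two agents who use equal weights. For noiseless signals and any number of groups, we obtain a growth factor smaller than two. In that case the rule pools less than one bit per period, although agents report entire probability distributions.

Finally, the delay can do more than postpone the right answer. For every network, we construct an example in which a binary question is accompanied by $D$ irrelevant issues. When the agents finally settle those issues, they all become nearly certain of the wrong answer to the question. They remain so for a number of periods proportional to $D$.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the main results, and Section 5 gives the benchmarks. Section 6 concludes, and Appendix A contains the proofs.

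## 2. Related literature

The closest work studies the asymptotic rate of linear averaging on a fixed state space. Jadbabaie et al. (2013) bound this rate for the JMST rule. Kayaalp et al. (2022) identify the rate of arithmetic averaging with a Lyapunov exponent and bound its distance from the rate of geometric averaging. For geometric, or log-linear, rules, Lalitha et al. (2018) and Nedić et al. (2017) give rates and concentration bounds, and Molavi et al. (2018) give axiomatic foundations. These comparisons between rules concern the exponent with which the last doubts disappear. We study the earlier phase, in which the truth has almost no weight, and find an exponential gap between learning times. To our knowledge, this phase has not been characterized before.

It is classical that linear pooling does not preserve independence (see Genest and Zidek, 1986). Our results measure the dynamic cost of that fact. The cost is absent from DeMarzo et al. (2003), whose agents average point estimates coordinate by coordinate. Our stalled beliefs solve the equations of Friedkin and Johnsen (1990), with anchors that arise here from learning. The abrupt transition is a cutoff, in the sense familiar from Markov chains (Diaconis, 1996). Our false consensus resembles the effect of selective memory in Fudenberg et al. (2024), except that the averaging rule itself does the selecting.

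The speed limit has an analogue in population genetics. Kimura (1961) and Worden (1995) study how fast selection can accumulate information, and MacKay (2003, Ch. 19) obtains about one bit per generation in a model without recombination.

Two of our tools are adaptations. Lemma 2 extends the logarithmic submartingale of JMST; see also Epstein et al. (2010) and Orseau et al. (2017) for a single learner. Lemma 1 uses the standard square-root moment method for likelihood ratios.

## 3. The model

### 3.1. Agents and issues

The set of agents is $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. An *issue* consists of a finite set $X$, a full-support prior $\pi$ on $X$, and, for each $x\in X$, a strictly positive distribution over profiles of signals. Each agent's signal space is finite. We assume that any two elements of $X$ induce different signal distributions for at least one agent.

In the *$D$-issue problem*, the state space is $\Theta=X^D$. The true state $\theta^*$ is drawn from the common prior $\mu_0=\pi^{\otimes D}$. In each period $t\ge1$, agent $i$ observes $\omega_{i,t}$, which contains one signal about each issue. Given the state, signals are independent across issues and periods. We write $\ell_i(\cdot|\theta)$ for the distribution of $\omega_{i,t}$ in state $\theta$.

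**Definition 1.** An issue has *divided expertise* if the following conditions hold.

(a) $X=X_1\times X_2$ and $\pi=\pi_1\otimes\pi_2$, where $|X_1|,|X_2|\ge2$.

(b) The agents are partitioned into non-empty groups $\mathcal N_1$ and $\mathcal N_2$, and their signals are conditionally independent.

(c) All members of $\mathcal N_k$ have the same signal distribution. It depends only on the aspect $x_k$, and it is different for different values of $x_k$.

We denote the group of agent $i$ by $k(i)$.

### 3.2. Social structure

The network is a stochastic matrix $A=(a_{ij})$, where $a_{ij}$ is the weight that $i$ gives to $j$. Throughout, the network is strongly connected and every self-reliance $a_{ii}$ is positive. Neither the network nor the issue changes with $D$.

Let $B$ be the matrix obtained from $A$ by setting its diagonal to zero. It is irreducible, and its row sums are less than one.

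### 3.3. Belief updates

Agents start from $\mu_{i,0}=\mu_0$ and follow the JMST rule
$$
\mu_{i,t}(\theta)=a_{ii}\,\frac{\ell_i(\omega_{i,t}|\theta)\,\mu_{i,t-1}(\theta)}{\sum_{\theta'}\ell_i(\omega_{i,t}|\theta')\,\mu_{i,t-1}(\theta')}+\sum_{j\ne i}a_{ij}\,\mu_{j,t-1}(\theta). \tag{1}
$$
Under our assumptions, Proposition 3 of JMST gives $\mu_{i,t}(\theta^*)\to1$ almost surely for every $i$ and every fixed $D$. All logarithms below are natural.

## 4. Social learning with many issues

### 4.1. A linear upper bound

We begin with a guarantee that holds for every issue, even when signals are correlated across agents.

**Proposition 1.** *For every issue, network and $\delta\in(0,1)$, there is a constant $K$ with the following property. For every $D$, with probability at least $1-\delta$, we have $\mu_{i,t}(\theta^*)\ge1-\delta$ for all $i$ and all $t\ge KD$.*

We next show that divided expertise makes this order exact.

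### 4.2. Stalled beliefs and cutoff

The learning time depends on two quantities. The first is determined by the network and the groups. Let $a^k$ be the vector whose $i$-th entry is $a_{ii}$ if $i\in\mathcal N_k$ and zero otherwise. Define $h^k$ by
$$
h^k=a^k+Bh^k. \tag{2}
$$
The vectors $h^k=\sum_{r\ge0}B^ra^k$ are strictly positive and add up to the all-ones vector $\mathbf 1$. Put $\bar h_i=h_i^{k(i)}$, and let $\lambda$ be the spectral radius of
$$
\hat A=B+\operatorname{diag}\big(a_{11}/\bar h_1,\dots,a_{nn}/\bar h_n\big). \tag{3}
$$
Every row sum of $\hat A$ exceeds one, so $\lambda>1$.

The second quantity measures how much information has to be pooled slowly. Let $H_k$ be the entropy of $\pi_k$. Let $G_k(s)$ be the mutual information between $x_k$ and $s$ signals of group $k$ about one issue, and put $g_k(s)=G_k(s)-G_k(s-1)$.

A *walk* of length $t$ is a sequence of agents $\gamma=(\gamma_0,\dots,\gamma_t)$ with $a_{\gamma_s\gamma_{s-1}}>0$ for all $s$. It *pauses* at $(i,s)$ if $\gamma_{s-1}=\gamma_s=i$. Writing $S(\gamma)$ for its set of pauses, define
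$$
g(\gamma)=\sum_{(i,s)\in S(\gamma)}g_{k(i)}(s),\qquad \Delta=H_1+H_2-\sup_\gamma g(\gamma).
$$
We show in Appendix A.3 that $0<\Delta\le\min\{H_1,H_2\}$. If the two aspects have the same prior and signal structure, then $\Delta=H_1=H_2$.

Finally, let $E_k$ be the set of states that agree with $\theta^*$ in aspect $k$ of every issue. The belief $\pi^{(k)}=\mu_0(\cdot\,|E_k)$ is that of someone who knows aspect $k$ and nothing else.

**Proposition 2.** *Suppose that the issue has divided expertise. Let $T_D=D\Delta/\log\lambda$ and fix $\epsilon\in(0,1/2)$. With probability tending to one as $D\to\infty$, the following statements hold for every agent $i$.*

*(a) For all $t\le(1-\epsilon)T_D$, we have $\mu_{i,t}(\theta^*)\le\epsilon$.*

*(b) For all $t$ with $\epsilon T_D\le t\le(1-\epsilon)T_D$,*
$$
\big\|\mu_{i,t}-h_i^1\pi^{(1)}-h_i^2\pi^{(2)}\big\|_{TV}\le\epsilon
\quad\text{and}\quad
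\big|\log\mu_{i,t}(\theta^*)+D\Delta-t\log\lambda\big|\le\epsilon D .
$$

*(c) For all $t\ge(1+\epsilon)T_D$, we have $\mu_{i,t}(\theta^*)\ge1-\epsilon$.*

The beliefs in part (b) solve $\mu_i=a_{ii}\pi^{(k(i))}+\sum_{j\ne i}a_{ij}\mu_j$, which are the Friedkin–Johnsen equations. Since the approximation is in total variation, it also applies to the marginal on each issue. Thus not even one issue is learned during the stall.

The intuition is as follows. An agent in group 1 hears the theory $\pi^{(2)}$, which contains exactly what she lacks. But that theory predicts her $D$ signals very poorly, so her Bayesian step discards it whole. The true state survives the tests of both groups, but after the initial phase its weight is only about $e^{-D\Delta}$. Agent $i$'s Bayesian step multiplies this weight by just $1/\bar h_i$, since a share $\bar h_i$ of her belief already predicts her signals as well as the truth does. This is the origin of (3).

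**Example 1.** Two agents put weight $1/2$ on themselves and on each other. An issue is a pair of fair bits. Agent $k$ observes bit $k$ with a common accuracy strictly between $1/2$ and $1$. Then $\bar h_i=2/3$, $\lambda=5/4$ and $\Delta=\log2$, so $T_D\approx3.11\,D$ whatever the accuracy.

During the stall, each agent assigns probability about $2/3$ to the true value of any given bit observed by the other. She assigns only about $5/6$ to the true value of any of her own bits, which she would quickly have learned in isolation.

### 4.3. The fastest networks

Equations (2) and (3) make sense for a partition into any number of groups. The next result finds the largest possible $\lambda$. It also shows that $\lambda$ limits learning under every noiseless information structure, with no independence assumption.

**Proposition 3.** *Partition the agents into $m\ge2$ non-empty groups.*

*(a) On every network,*
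$$
\lambda\le1+(m-1)\,m^{-m/(m-1)}<2 .
$$
*The first inequality is an equality for a directed cycle of $m$ agents, one from each group, with self-reliances $1-m^{-1/(m-1)}$.*

*(b) Let $\Theta$ be any finite set, and let every agent's prior be positive at $\theta^*$. Suppose that each agent's signal is a deterministic function of the state, the same function within each group. Then, for all $t\ge1$,*
$$
\max_i\mu_{i,t}(\theta^*)\le K\lambda^t\max_i\mu_{i,1}(\theta^*),
$$
*where $K$ depends only on the network and the partition.*

For $m=2$ the bound in (a) is $5/4$. Hence, for the issue in Example 1, no number of additional agents of the two kinds and no choice of weights can improve the leading constant of the learning time.

### 4.4. False consensus

In Proposition 2, the agents are slow but end the stall with the right answer. We now show that the end of the stall can mislead them.

**Example 2.** Split the agents into two non-empty groups. The state is
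$$
\theta=(\beta,\xi_1,\xi_2)\in\{0,1\}\times\{0,1\}^D\times\{0,1\}^D,
$$
and the common prior is uniform. The question of interest is $\beta$.

In each period there is a public signal in $\{\varnothing,+,-\}$. It equals $\varnothing$ with probability $1-p$. Otherwise it points to the true $\beta$ with probability $e^\chi/(1+e^\chi)$, where $+$ points to $1$ and $-$ points to $0$. Whenever the public signal is $+$, the members of group $k$ also see $\xi_k$.

To make all likelihoods positive, the whole signal profile is replaced by a uniformly random one with probability $\varphi\in(0,1/2]$, independently across periods. All assumptions of JMST's learning theorem then hold.

**Proposition 4.** *For every network and partition into two groups, there exist $\chi>0$, $p\in(0,1)$, $c>0$ and numbers $\varphi_D\in(0,1/2]$ with the following property. Consider Example 2 with $\varphi\le\varphi_D$, in any state with $\beta=0$. With probability tending to one as $D\to\infty$, there are at least $cD$ consecutive periods in which every agent assigns probability at least $1-e^{-cD}$ to $\beta=1$.*

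The side issues are independent of $\beta$, and the public signal alone would settle $\beta$ in a time that does not depend on $D$. The trouble is that the states that get both $\xi_1$ and $\xi_2$ right gain their weight in periods with signal $+$. Those periods therefore count too heavily in the odds on $\beta$ within that pair of states. The distortion is invisible while the pair has negligible weight, and it becomes everyone's opinion when the pair takes over.

The order of the duration cannot be improved in this example: the expected number of such periods is $O(D)$ (see Appendix A.5).

## 5. Bayesian learning and separate discussion

Fully Bayesian agents who know the model and observe their neighbors' beliefs suffer from neither problem.

Under divided expertise, a member of group $k$ can use her first $t$ signals to name aspect $k$ of all issues with error probability at most $KDe^{-ct}$. Any agent can copy a neighbor's best guess. Hence, $n$ periods later, every Bayesian agent's error probability about either aspect obeys the same bound, and $O(\log D)$ periods suffice.

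In Example 2, a Bayesian's odds on $\beta=1$ form a non-negative martingale given $\beta=0$. By the maximal inequality, the probability that she ever assigns $1-\delta$ or more to $\beta=1$ is at most $\delta/(1-\delta)$.

Full rationality is not needed to avoid the delay.

**Proposition 5.** *Fix any issue and network. Suppose that in the $D$-issue problem, agents apply (1) to each issue separately and take the product of the resulting beliefs. There is a constant $K$ such that, with probability tending to one as $D\to\infty$, every agent assigns probability at least $1-1/D$ to $\theta^*$ for all $t\ge K\log D$.*

JMST ask whether learning can survive when agents report summaries of their beliefs. Under divided expertise, reporting and updating only the marginals makes learning exponentially faster.

## 6. Conclusions

The JMST rule reaches the Bayesian limit, but with many issues and divided expertise it takes exponentially longer to get there. We have found the leading constant of the delay on every network, and the largest growth rate that any network can achieve. We have also shown that irrelevant issues can produce a long false consensus among agents whose prior and likelihoods are correct.

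The exact cutoff is proved for two groups. With more groups, theories that combine some of the aspects may take over in stages. Proposition 3 bounds the overall speed in the noiseless case, but we have not determined the sequence of stages.

## Appendix A. Proofs

Let $\mathcal F_t$ be generated by $\theta^*$ and all signals up to period $t$. Put
$$
\Lambda_{i,t}(\theta)=\frac{\ell_i(\omega_{i,t}|\theta)}{\ell_i(\omega_{i,t}|\theta^*)},\qquad
R_{i,t}=\Big(\sum_\theta\Lambda_{i,t}(\theta)\mu_{i,t-1}(\theta)\Big)^{-1}.
$$
The Bayesian step multiplies $\mu_{i,t-1}(\theta)$ by $R_{i,t}\Lambda_{i,t}(\theta)$. With positive likelihoods, $\mathbb E[\Lambda_{i,t}(\theta)|\mathcal F_{t-1}]=1$.

The letters $K$ and $c$ denote positive constants that do not depend on $D$ and may change from line to line. We write $o_P(D)$ for a quantity whose ratio to $D$ tends to zero in probability. "With high probability" means with probability tending to one as $D\to\infty$.

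### A.1. Three auxiliary lemmas

Let $P=(p_{jl})$ be an irreducible stochastic $n\times n$ matrix with stationary distribution $u$. Suppose that $J=\{j:p_{jj}>0\}$ is non-empty. Let $E$ be the set of states that give every agent in $J$ the same signal distribution as $\theta^*$. Fix a deterministic time $t_0$.

**Lemma 1.** *In the $D$-issue problem, let $Z_{j,t_0}$ be $\mathcal F_{t_0}$-measurable measures on $\Theta$ of mass at most one. For $t>t_0$, set*
$$
Z_{j,t}(\theta)=p_{jj}\Lambda_{j,t}(\theta)Z_{j,t-1}(\theta)+\sum_{l\ne j}p_{jl}Z_{l,t-1}(\theta).
$$
*There are $K,c>0$, depending only on $P$ and the issue, such that for all $s\ge0$,*
$$
\mathbb P\Big(\max_jZ_{j,t_0+t}(E^c)>e^{-ct}\text{ for some }t\ge s\Big)\le KDe^{-cs/2}.
$$

**Proof.** Condition on $\mathcal F_{t_0}$. The set $E^c$ is a union of at most $D|X|$ sets $W=\{\theta:\theta^d=x\}$, where some $j_0\in J$ distinguishes $x$ from the true value of issue $d$. Fix such a set.

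Averaging over the signals about all other issues gives
$$
\mathbb E\big[Z_{j,t_0+t}(W)\,\big|\,\text{signals about issue }d\big]\le(M_t\cdots M_1\mathbf 1)_j .
$$
Here $M_s$ is obtained from $P$ by multiplying each $p_{jj}$ by the likelihood ratio of $x$ to the true value, evaluated at $j$'s signal about issue $d$ in period $t_0+s$. The matrices $M_s$ are i.i.d. with mean $P$, and their positive entries are in the same positions as those of $P$.

Since $P$ is primitive, we can choose $r$ with $P^{r-1}>0$. For $z\ge0$ with $u'z=1$, the variable $u'M_r\cdots M_1z$ has mean one. It is not constant. Indeed, $M_{r-1}\cdots M_1z>0$, so its value can be changed by changing only the last signal of $j_0$, and all signal profiles have positive probability.

By strict concavity and compactness, there is $\rho<1$ such that
$$
\mathbb E\sqrt{u'M_r\cdots M_1z}\le\rho\sqrt{u'z}\qquad\text{for all }z\ge0.
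$$
One $\rho$ serves for all of the finitely many pairs of values in $X$. Iterating gives $\mathbb E\sqrt{u'M_t\cdots M_1\mathbf 1}\le\rho^{\lfloor t/r\rfloor}$.

Jensen's inequality and subadditivity of the square root now yield
$$
\mathbb E\sqrt{\max_jZ_{j,t_0+t}(E^c)}\le KDe^{-ct}.
$$
Apply Markov's inequality and sum over $t\ge s$. $\square$

Next consider adapted measures $\nu_{j,t}$, $t\ge t_0$, of mass at most one, that satisfy
$$
\nu_{j,t}(\theta)=p_{jj}\frac{\alpha_{j,t}}{N_{j,t}}\Lambda_{j,t}(\theta)\nu_{j,t-1}(\theta)+\sum_{l\ne j}p_{jl}\nu_{l,t-1}(\theta),
\qquad N_{j,t}=\sum_\theta\Lambda_{j,t}(\theta)\nu_{j,t-1}(\theta). \tag{4}
$$
Here $\alpha_{j,t}\in(0,1]$, and the first term is absent for $j\notin J$. Rule (1) is the case $P=A$, $\alpha\equiv1$. If $Z$ is started from $\nu$ at time $t_0$, induction gives
$$
\nu_{j,t}\le\exp\Big(\sum_{t_0<s\le t}\sum_{l\in J}|\log N_{l,s}|\Big)Z_{j,t}. \tag{5}
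$$

Let $\psi(x)=x-1-\log x\ge0$. The function $y\mapsto\psi(e^y)$ is convex and vanishes only at zero. Hence, for every $\delta>0$ there is $K_\delta$ such that
$$
|\log x|\le\delta+K_\delta\psi(x)\qquad\text{for all }x>0. \tag{6}
$$

The following lemma holds in any finite model with positive likelihoods.

**Lemma 2.** *Let $L,\eta\ge0$, and let $\sigma$ be a stopping time with $t_0\le\sigma\le t_0+T$. Suppose that $\min_j\nu_{j,t_0}(E)\ge e^{-L}$ on $\{\sigma>t_0\}$, and that $\alpha_{j,t}\ge e^{-\eta}$ for $j\in J$ and $t_0<t<\sigma$. Then*
$$
\mathbb E\sum_{t_0<t\le\sigma}\sum_{j\in J}u_jp_{jj}\,\psi(N_{j,t})\le L+\eta T .
$$

**Proof.** Let $\Phi_t=\sum_ju_j\log\nu_{j,t}(E)\le0$. For $j\in J$ we have $\Lambda_{j,t}=1$ on $E$. Concavity of the logarithm and $u'P=u'$ therefore give
$$
\Phi_t\ge\Phi_{t-1}+\sum_{j\in J}u_jp_{jj}\big(\log\alpha_{j,t}-\log N_{j,t}\big).
$$
At the last step $t=\sigma$, apply this inequality to the measures obtained by replacing $\alpha_{j,\sigma}$ with one. These still have mass at most one. Summing over $t$ gives
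$$
-\sum_{t_0<t\le\sigma}\sum_{j\in J}u_jp_{jj}\log N_{j,t}\le L+\eta T. \tag{7}
$$
Finally, $\{t\le\sigma\}\in\mathcal F_{t-1}$ and $\mathbb E[N_{j,t}|\mathcal F_{t-1}]\le1$. So the terms $N_{j,t}-1$ contribute a non-positive expectation. $\square$

**Lemma 3.** *For each $\delta\in(0,1)$ there is $K_\delta$ such that the following holds in the $D$-issue problem, for all $D$, $t_0$ and $L\ge0$. Outside an event of probability at most $\delta$, if $\min_i\mu_{i,t_0}(\theta^*)\ge e^{-L}$, then*
$$
\min_i\mu_{i,t}(\theta^*)\ge1-\delta\qquad\text{for all }t\ge t_0+K_\delta(L+\log D+1).
$$

**Proof.** Take $P=A$ and $\nu=\mu$, so that $E=\{\theta^*\}$. Let $F$ be the event in the hypothesis, and put $\Psi=\sum_{t>t_0}\sum_j\psi(N_{j,t})$.

Apply Lemma 2 with $\eta=0$, taking $\sigma=t_0+T$ on $F$ and $\sigma=t_0$ otherwise. Letting $T\to\infty$ gives $\mathbb E[\Psi\mathbf 1_F]\le KL$. Thus $\Psi\mathbf 1_F\le2K(L+1)/\delta$ outside an event of probability $\delta/2$.

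Let $c$ be the constant of Lemma 1, and use (6) with tolerance $c/(2n)$. By (5) and Lemma 1, outside another event of probability $\delta/2$,
$$
1-\mu_{i,t_0+t}(\theta^*)\le\exp(K\Psi-ct/2)
$$
for all $i$ and all $t\ge K_\delta(\log D+1)$. Enlarging $K_\delta$ completes the proof. $\square$

### A.2. Proof of Proposition 1

Apply Lemma 3 with $t_0=0$ and $L=D\log(1/\min_x\pi(x))$. $\square$

### A.3. Proof of Proposition 2

We first expand beliefs as sums over walks. Let $a(\gamma)=\prod_sa_{\gamma_s\gamma_{s-1}}$, and define $\hat a(\gamma)$ in the same way from $\hat A$. Iterating (1) shows that $\mu_{i,t}$ is the sum, over walks of length $t$ ending at $i$, of the measures
$$
\mu^\gamma(\theta)=a(\gamma)\,\mu_0(\theta)\prod_{(j,s)\in S(\gamma)}R_{j,s}\Lambda_{j,s}(\theta). \tag{8}
$$

For a set $S$ of agent–period pairs, $n_k$ of which belong to group $k$, put
$$
Q(S)=\sum_\theta\mu_0(\theta)\prod_{(j,s)\in S}\Lambda_{j,s}(\theta),\qquad I(S)=G_1(n_1)+G_2(n_2).
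$$
The quantity $Q(S)$ factors over issues. Hence $-\log Q(S)$ is a sum of $D$ i.i.d. variables, each bounded in absolute value by $K|S|$. By Definition 1, their mean is $I(S)$.

We need three facts about the information increments.

- $G_k(s)\uparrow H_k$, because the signals identify $x_k$.
- $g_k$ is non-increasing. Up to a constant, $g_k(s)$ is the entropy of the $s$-th signal given the earlier ones, and the signals are exchangeable.
- $g_k(1)-g_k(2)$ is the mutual information between two signals, and it is positive. Indeed, take a signal value whose likelihood varies with $x_k$. The probability of seeing it twice exceeds the square of the probability of seeing it once.

Let $\kappa=\min_k\big(g_k(1)-g_k(2)\big)>0$. A walk pauses at most once per period, so its $n_k$ pauses in group $k$ contribute at most $G_k(n_k)$ to $g(\gamma)$. If $n_k\ge1$ and none of them is in period 1, they contribute at most
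$$
G_k(n_k+1)-g_k(1)\le G_k(n_k)-\kappa.
$$
Some group has no pause in period 1, so $\Delta\ge\kappa$. Constant walks show that $\Delta\le\min\{H_1,H_2\}$. If $g_1\equiv g_2$, then $\sup_\gamma g(\gamma)=H_1$ and so $\Delta=H_1$.

Call a walk *pure of type $k$* if it pauses in period 1 and all its pauses are in group $k$. Call it *stray* if it has a pause and is not pure. A stray walk has a group in which it pauses, but not in period 1. Therefore
$$
g(\gamma)\le I(S(\gamma))\ \text{ for all }\gamma,\qquad g(\gamma)\le I(S(\gamma))-\kappa\ \text{ for stray }\gamma. \tag{9}
$$

**Lemma 4.** *For fixed $j$ and $s$, $D^{-1}\log R_{j,s}\to g_{k(j)}(s)$ in probability.*

**Proof.** We use induction on $s$, and write $k=k(j)$. By (8),
$$
\frac1{R_{j,s}}=\sum_\gamma a(\gamma)\Big(\prod_{(l,r)\in S(\gamma)}R_{l,r}\Big)\,Q\big(S(\gamma)\cup\{(j,s)\}\big),
$$
where the sum is over the finitely many walks of length $s-1$ ending at $j$. By the induction hypothesis and the law of large numbers, $D^{-1}$ times the logarithm of the term for $\gamma$ converges in probability to
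$$
g(\gamma)-I(S(\gamma))-g_k(n_k+1).
$$
By (9) and $n_k+1\le s$, this is at most $-g_k(s)$. The constant walk gives equality. $\square$

From now on, $T=\lfloor(1-\epsilon)T_D\rfloor$.

**Lemma 5.** *There is $\zeta>0$ such that, with high probability,*
$$
\sum_{\gamma\text{ stray, of length}\le T}\hat a(\gamma)\,e^{Dg(\gamma)}\,Q(S(\gamma))\le e^{-\zeta D}.
$$

**Proof.** Let $\zeta=\min\{\epsilon\Delta,\kappa\}/5$, and choose $q$ with $G_k(q)\ge H_k-\zeta$ for both $k$. Let $S'(\gamma)$ consist of the first $q$ pauses of $\gamma$ in each group, or all its pauses in that group if there are fewer. Then $I(S'(\gamma))\ge I(S(\gamma))-2\zeta$.

There are polynomially many sets $S'\subseteq\mathcal N\times\{1,\dots,T\}$ with at most $2q$ elements. By Hoeffding's inequality, with high probability they all satisfy $Q(S')\le e^{-D(I(S')-\zeta)}$. On that event, the sum in the lemma is at most
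$$
\sum_\gamma\hat a(\gamma)\,Y_\gamma\,e^{D[g(\gamma)-I(S'(\gamma))+\zeta]},\qquad Y_\gamma=\frac{Q(S(\gamma))}{Q(S'(\gamma))}. \tag{10}
$$
Given $\theta^*$ and the signals indexed by $S'(\gamma)$, the remaining likelihood ratios in $Q(S(\gamma))$ are independent with mean one. Hence $\mathbb EY_\gamma=1$. We bound the expectation of (10) in two parts.

*Walks with at least $q$ pauses in each group.* Here $I(S'(\gamma))\ge H_1+H_2-2\zeta$, so the bracket is at most $-\Delta+3\zeta$. By the Perron–Frobenius theorem, the total $\hat a$-weight of all walks of length at most $T$ is at most $K\lambda^T\le Ke^{(1-\epsilon)\Delta D}$. These walks contribute at most $Ke^{-2\zeta D}$.

*Walks with fewer than $q$ pauses in some group,* say group 2. By (9), the bracket is at most $-\kappa+3\zeta\le-2\zeta$. Let $\hat A_1$ be $\hat A$ with the diagonal entries of group 2 set to zero. Equation (2) says that $\hat A_1h^1=h^1$. Since $h^1>0$, the powers of $\hat A_1$ are bounded.

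Expand $\big(\hat A_1+(\hat A-\hat A_1)\big)^t$ and keep the terms with fewer than $q$ factors $\hat A-\hat A_1$. There are at most $(t+1)^q$ such terms, and each is bounded by a constant. These walks therefore contribute at most $K(T+1)^{q+1}e^{-2\zeta D}$.

Markov's inequality completes the proof. $\square$

**Proof of Proposition 2.** Define the errors
$$
\varepsilon_{j,s}=\log(\bar h_jR_{j,s})-Dg_{k(j)}(s),\qquad \mathcal E_t=\sum_{s\le t}\sum_j|\varepsilon_{j,s}|.
$$
For every walk,
$$
a(\gamma)\prod_{(j,s)\in S(\gamma)}R_{j,s}=\hat a(\gamma)\,e^{Dg(\gamma)}\exp\Big(\sum_{(j,s)\in S(\gamma)}\varepsilon_{j,s}\Big). \tag{11}
$$
By Lemma 4 and a diagonal argument, there are deterministic integers $\tau=\tau_D\to\infty$ with $\tau=o(D)$ and $\mathcal E_\tau=o_P(D)$. Steps 1–3 extend this estimate to time $T$.

*Step 1: pure walks satisfy (4).* For $t\ge1$, let $h_j^k\nu^k_{j,t}$ be the sum of $\mu^\gamma$ over pure walks of type $k$ and length $t$ that end at $j$. Such a walk remains pure when it is extended by a move to another agent or by a pause in group $k$. Hence, for $t\ge2$, the measures $\nu^k$ satisfy (4) with
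$$
p_{jl}=\frac{a_{jl}h^k_l}{h^k_j}\ \ (l\ne j),\qquad p_{jj}=\frac{a^k_j}{h^k_j},\qquad \alpha_{j,t}=\bar h_jR_{j,t}N_{j,t}\ \ (j\in\mathcal N_k).
$$
This matrix is irreducible, and it is stochastic by (2). The associated sets are $J=\mathcal N_k$ and $E=E_k$.

The walks of length $t$ that pause at $(j,t)$ have total mass $a_{jj}$. The pure ones have mass $a_{jj}\alpha_{j,t}$, and the others are stray. So $\alpha_{j,t}\in(0,1]$, and $a_{jj}(1-\alpha_{j,t})$ is at most the total mass of stray walks of length $t$. The mass of $\nu^k_{j,1}$ is $a_j^k/h_j^k\le1$, and (4) preserves this bound.

Below, $N_{j,t}$ and $\alpha_{j,t}$ always refer to $j$'s own group. Thus
$$
\varepsilon_{j,t}=\log\alpha_{j,t}-\log N_{j,t}-Dg_{k(j)}(t). \tag{12}
$$

*Step 2: the position at time $\tau$.* Fix $j$ and $k$. Consider a walk that stays at one member of group $k$ through period $\tau-r$ and then follows a shortest path, of length $r<n$, to $j$. For large $D$ it is pure. Its likelihood ratios equal one on $E_k$, so (8) and (11) give
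$$
\mu^\gamma(E_k)\ge\mu_0(E_k)\exp\big(DG_k(\tau-n)-K\tau-\mathcal E_\tau\big).
$$
Since $\log\mu_0(E_k)=-DH_k+o_P(D)$, the right-hand side is $e^{-o_P(D)}$. Hence there is a deterministic $L=o(D)$ such that the event
$$
F=\Big\{\min_{j,k}\nu^k_{j,\tau}(E_k)\ge e^{-L}\Big\}\in\mathcal F_\tau
$$
has high probability.

*Step 3: stray walks remain negligible.* Let $\sigma_0$ be the first $t$ at which stray walks of length $t$ have total mass greater than $1/D$. Define the stopping time $\sigma=\max\{\tau,\min\{\sigma_0,T\}\}$ on $F$, and $\sigma=\tau$ otherwise.

For $\tau<t<\sigma$ and large $D$, Step 1 gives $\alpha_{j,t}\ge e^{-K/D}$. Apply Lemma 2 to each group with $t_0=\tau$ and $\eta=K/D$. The resulting bound is $o(D)$. Since $\delta$ in (6) is arbitrary and $T=O(D)$, it follows that
$$
\sum_{\tau<t\le\sigma}\sum_j|\log N_{j,t}|=o_P(D). \tag{13}
$$

By (12), $\varepsilon_{j,t}\le|\log N_{j,t}|$. So the positive parts of the errors up to time $\sigma$ add up to $o_P(D)$. By (11) and Lemma 5, with high probability the stray walks of length at most $\sigma$ have total mass at most $e^{-\zeta D+o_P(D)}<1/D$.

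On $F$, the inequality $\sigma_0\le T$ would imply $\sigma_0\le\sigma$, contradicting this bound. Thus, with high probability, $\sigma_0>T$ and $\sigma=T$. In that case $\alpha_{j,t}\ge e^{-K/D}$ for all $\tau<t\le T$. Since $\sum_{t>\tau}g_k(t)\to0$, equations (12) and (13) give
$$
\mathcal E_T=o_P(D). \tag{14}
$$

*Step 4: the weight of the truth.* We have $\log\mu_0(\theta^*)=-D(H_1+H_2)+o_P(D)$. By (8), (11), (14) and the definition of $\Delta$, uniformly in $t\le T$,
$$
\log\mu_{i,t}(\theta^*)\le-D\Delta+t\log\lambda+o_P(D).
$$
This proves (a).

For the reverse bound, fix a walk $\gamma^0$ with $g(\gamma^0)\ge H_1+H_2-\Delta-\epsilon/2$. Every extension of $\gamma^0$ satisfies the same inequality. Since $\hat A$ is primitive, the extensions of length $t$ ending at $i$ have total $\hat a$-weight at least $c\lambda^t$ for all large $t$. Hence, uniformly in $\epsilon T_D\le t\le T$,
$$
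\log\mu_{i,t}(\theta^*)\ge-D\Delta-\epsilon D/2+t\log\lambda-o_P(D).
$$
This proves the second claim in (b).

*Step 5: the stalled beliefs.* By Lemma 1, (5) and (13), with high probability
$$
\nu^k_{i,t}(E_k^c)\le e^{o_P(D)-c(t-\tau)}\qquad\text{for all }\epsilon T_D\le t\le T.
$$
In this range, stray walks have mass at most $1/D$, and walks without pauses have mass $(B^t\mathbf 1)_i\to0$. Therefore the measure
$$
\sum_kh_i^k\,\nu^k_{i,t}(\,\cdot\cap E_k)
$$
is dominated by $\mu_{i,t}$, and its mass tends to one uniformly in $t$.

On $E_k$, the measure $\nu^k_{i,t}$ is proportional to $\mu_0$ and has mass at most one. So the displayed measure is also dominated by $\sum_kh_i^k\pi^{(k)}$. This proves the first claim in (b).

*Step 6: the end of the stall.* Fix $\delta\in(0,\epsilon)$. Apply (b) with a smaller $\epsilon'$, and let $t_0=\lfloor(1-\epsilon')T_D\rfloor$. With high probability,
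$$
\min_i\log\mu_{i,t_0}(\theta^*)\ge-\epsilon'(\Delta+2)D.
$$
By Lemma 3, with probability at least $1-\delta-o(1)$, all agents assign at least $1-\delta$ to $\theta^*$ from time
$$
t_0+K_\delta\big(\epsilon'(\Delta+2)D+\log D+1\big)
$$
onward. For small $\epsilon'$ and large $D$, this time is less than $(1+\epsilon)T_D$. As $\delta$ was arbitrary, (c) follows. $\square$

### A.4. Proof of Proposition 3

(a) Put $z_i=\prod_k(h_i^k)^{1/m}$ and $x_i=1-a_{ii}/\bar h_i\in(0,1)$. By (2), $(Bh^k)_i$ equals $x_ih_i^k$ if $k=k(i)$, and equals $h_i^k$ otherwise. Hölder's inequality gives
$$
(Bz)_i\le\prod_k\big((Bh^k)_i\big)^{1/m}=x_i^{1/m}z_i .
$$
Hence $(\hat Az)_i\le(1-x_i+x_i^{1/m})z_i$. Since $z>0$, it follows that
$$
\lambda\le\max_{x\in[0,1]}\big(1-x+x^{1/m}\big).
$$
The maximum is attained at $x=m^{-m/(m-1)}$. It has the stated value, which is less than two.

On the directed cycle with self-reliances $1-b$, we have $\bar h_i=(1-b)/(1-b^m)$. Every row of $\hat A$ then sums to $1-b^m+b$. Taking $b=m^{-1/(m-1)}$ gives equality.

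(b) Let $E_k$ be the set of states that give group $k$ its true signal. The Bayesian step of a member of this group is conditioning on $E_k$. In vector notation, $\mu_t(E_k)\ge a^k+B\mu_{t-1}(E_k)$, and therefore
$$
\mu_t(E_k)\ge\sum_{r<t}B^ra^k=h^k-B^th^k.
$$
Thus $\mu_{i,t}(E_{k(i)})\ge(1-\delta_t)\bar h_i$ for $t\ge1$, where the numbers $\delta_t<1$ decay geometrically and depend only on the network and the partition. It follows that
$$
\mu_{t+1}(\theta^*)\le(1-\delta_t)^{-1}\hat A\,\mu_t(\theta^*).
$$
The product $\prod_{t\ge1}(1-\delta_t)^{-1}$ is finite, and the entries of $\hat A^t$ are at most $K\lambda^t$. $\square$

### A.5. Proof of Proposition 4

We first take $\varphi=0$ and $\chi\le\log2$. In Steps 1 and 2, all constants, including those in $O(\cdot)$, depend only on $A$.

Let $\theta^*=(0,\xi_1^*,\xi_2^*)$ and $\theta^\dagger=(1,\xi_1^*,\xi_2^*)$. Put $E_k=\{\theta:\xi_k=\xi_k^*\}$ and $E=E_1\cap E_2=\{\theta^*,\theta^\dagger\}$. Let $v$ be the stationary distribution of $A$, and define
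$$
y_t=\sum_jv_j\mu_{j,t},\qquad w_j=v_ja_{jj},\qquad w=\sum_jw_j<1,\qquad \underline w=\min_jw_j.
$$
With $\rho_{j,t}=R_{j,t}\Lambda_{j,t}$, rule (1) gives
$$
y_t(\theta)=\sum_jv_j\mu_{j,t-1}(\theta)\big(1-a_{jj}+a_{jj}\rho_{j,t}(\theta)\big). \tag{15}
$$
The three public signals act as follows.

- After $\varnothing$, we have $\rho_{j,t}\equiv1$. Beliefs are averaged by $A$, and $y$ is unchanged.
- After $-$, we have $\rho_{j,t}\in[e^{-\chi},e^\chi]$.
- After $+$, the factor $\rho_{j,t}$ vanishes outside $E_{k(j)}$. On that set, $\rho_{j,t}\,\mu_{j,t-1}(E_{k(j)})\in[e^{-\chi},e^\chi]$.

Divide time into *rounds* $l=0,1,2,\dots$, each ending with the next signal $+$. The rounds are i.i.d., and their law does not depend on $D$. The number $r_l$ of signals $-$ in round $l$ is geometric with mean $e^\chi$. We track
$$
U=\log\frac{y(\theta^\dagger)}{y(\theta^*)},\qquad V=\log\frac{y(E)}{y(E^c)},
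$$
and write $U_l,V_l$ for their values at the end of round $l$.

*Step 1: crude bounds.* At the start of a round $l\ge1$, we have $\mu_j(E_{k(j)})\ge a_{jj}$. A signal $-$ gives $\mu_t\ge\frac12A\mu_{t-1}$, and $\inf_s(A^s)_{jj}>0$. Hence, just before the closing $+$,
$$
\mu_j(E_{k(j)})\ge c\,2^{-r_l}. \tag{16}
$$
By (15) and $a_{jj}<1$, each $\log y(\theta)$ changes by at most $K(1+r_l)$ over any part of the round. The same holds for $U$ and $V$.

In round 0, beliefs about $(\xi_1,\xi_2)$ stay uniform until the closing $+$. So (15) gives $\log y(\theta)=-D\log2+O(1+r_0)$ at the end of that round, for both $\theta\in E$. Using the same public signals for all $D$, we have almost surely
$$
U_0=o(D),\qquad V_0=-D\log2+o(D). \tag{17}
$$

*Step 2: drift.* Choose $q$ such that $e^{-\chi^2}\le(A^q)_{ij}/v_j\le e^{\chi^2}$ for all $i,j$. Call a round *regular* if each of its signals $+$ or $-$ is immediately preceded by $q$ signals $\varnothing$.

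Just before such a signal, every $\mu_j(\theta)$ is within a factor $e^{\pm\chi^2}$ of $y(\theta)$. By (15), the signal then multiplies $y(\theta)$, up to a factor $e^{\pm2\chi^2}$, by
$$
f(\theta)=1-w+\sum_jw_j\bar\rho_j(\theta),
$$
where $\bar\rho_j$ is computed like $\rho_{j,t}$ but from the belief $y_{t-1}$. Consider a regular round $l\ge1$.

At a signal $-$, we have $\bar\rho_j=1+O(\chi)$ and $\bar\rho_j(\theta^\dagger)=e^{-\chi}\bar\rho_j(\theta^*)$. So $U$ changes by $-w\chi+O(\chi^2)$, and $V$ changes by $O(\chi)$.

At the signal $+$, put $x=\sum_jw_j/y(E_{k(j)})$. By (16), $x\le K2^{r_l}$. We have $f\ge e^{-\chi}(1-w+x)$ on $E$, and $f\le e^\chi(1-w+x-\underline w)$ outside $E$. So $V$ increases by at least $c\,2^{-r_l}-O(\chi)$.

Suppose in addition that $y(E)\le1/2$ just before the $+$. Then $y(E_1)+y(E_2)\le3/2$, so one of these two numbers is at most $3/4$. Hence $x\ge w':=w+\underline w/3$. Now
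$$
f(\theta^*)=1-w+x',\qquad f(\theta^\dagger)=1-w+e^\chi x'
$$
for some $x'\ge e^{-\chi}x\ge e^{-\chi}w'$. The ratio $f(\theta^\dagger)/f(\theta^*)$ is increasing in $x'$. Therefore $U$ increases by at least $w''\chi-O(\chi^2)$, where
$$
w''=\frac{w'}{1-w+w'}>w.
$$

Let $l^*$ be the first round during which $y(E)$ exceeds $1/2$. Let $\iota_l$ be the indicator that round $l$ is not regular. Together with Step 1, the estimates above give
$$
\begin{aligned}
U_l-U_{l-1}&\ge\chi(w''-wr_l)-K(\chi^2+\iota_l)(1+r_l)&&(1\le l<l^*),\\
V_l-V_{l-1}&\ge c\,2^{-r_l}-K(\chi+\iota_l)(1+r_l)&&(l\ge1).
\end{aligned} \tag{18}
$$
The right-hand sides are i.i.d. across rounds. Moreover,
$$
\mathbb Er_l=e^\chi,\qquad \mathbb P(r_l=0)\ge1/3,\qquad \mathbb E[\iota_l\,|\,r_l]\le(1+r_l)qp.
$$
Choose $\chi$ small, which fixes $q$, and then choose $p$ small. Both right-hand sides of (18) then have mean at least some $b>0$.

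*Step 3: the false consensus.* By the strong law of large numbers, the following bounds hold almost surely, uniformly over $0\le l\le l'$ up to any fixed multiple of $D$:
$$
V_{l'}-V_l\ge b(l'-l)-o(D),\qquad |U_{l'}-U_l|+|V_{l'}-V_l|\le K(l'-l)+o(D),
$$
and $U_l\ge bl-o(D)$ for $l\le l^*$. In the same range, changes within a single round are $o(D)$.

The first bound and (17) give $l^*=O(D)$. Since $V$ crosses zero in round $l^*$, we have $V_{l^*}=o(D)$. The second bound then gives $l^*\ge D(\log2)/K-o(D)$. Hence $U_{l^*}\ge c_1D$ for some constant $c_1>0$ and all large $D$.

Let $c_2=c_1/(4K)$. Throughout the rounds between $l^*+c_2D$ and $l^*+2c_2D$,
$$
U\ge c_1D/2-o(D)\qquad\text{and}\qquad V\ge bc_2D-o(D).
$$
Thus $1-y_t(\theta^\dagger)$ is exponentially small in $D$ in all these periods. Since $\mu_{j,t}\le y_t/v_j$, the same holds for every agent. This proves the claim for $\varphi=0$.

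*Step 4: positive likelihoods.* With high probability, the periods just found occur before time $K'D$, for a constant $K'$. For fixed $D$, only finitely many histories of that length have positive probability at $\varphi=0$. Along each of them, the denominators in (1) are positive. Both the beliefs and the probability of the history are therefore continuous at $\varphi=0$. After reducing $c$, the conclusion holds for all $\varphi$ up to some $\varphi_D>0$. $\square$

To bound the duration from above, apply Lemma 2 with $P=A$, $t_0=0$, $\eta=0$ and $L=(2D+1)\log2$. Here $\mathbb E[\psi(N_{j,t})|\mathcal F_{t-1}]$ is the Kullback–Leibler divergence of $j$'s true signal distribution from her forecast. Whenever she assigns probability at least $1/2$ to $\beta=1$, her forecast of the signal $-$ is wrong by at least a constant. By Pinsker's inequality, the divergence is then bounded below by a constant. The expected number of such periods is therefore $O(D)$.

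### A.6. Proof of Proposition 5

Consider one issue. Inequality (7), with $P=A$, $u$ its stationary distribution and $\eta=0$, gives
$$
\sum_{s\le t}\sum_ju_ja_{jj}\psi(N_{j,s})\le\log\frac1{\min_x\pi(x)}+\sum_{s\le t}\sum_ju_ja_{jj}(N_{j,s}-1).
$$
The last sum is a martingale with bounded increments. By Azuma's inequality, for each $\delta>0$ it exceeds $\delta t$ with probability exponentially small in $t$.

Combine this with (5), (6) and Lemma 1 for $D=1$. For suitable $K,c>0$, with probability at least $1-Ke^{-ct}$, every agent's period-$t$ belief gives at most $Ke^{-ct}$ to the wrong values of the issue. A union bound over the $D$ issues and over $t\ge K'\log D$, with $K'$ large, completes the proof. $\square$
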